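# Sharp bounds for POD truncation of conjugate-gradient search directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how well the POD-augmented conjugate-gradient method of Carlberg, Forstall, and Tuminaro can deflate when its snapshot weights are chosen freely. We assume exact arithmetic, the energy metric, weights without ties, and snapshots generated with one matrix. A subspace is measured by the smallest eigenvalue of the deflated operator. In this setting POD merely selects search directions. We show that $m$ suitable directions from one solve always attain half the value of the best $m$-dimensional truncation. No weights can guarantee more, even with $2m-1$ directions. If the final direction is always kept, truncating an earlier selection again has the sharp constant $1/4$. This yields a single ordering of the directions of one solve whose first $m+1$ members are within a factor 16 of the best $m$-dimensional truncation for every $m$. No ordering can guarantee a factor below $1+\sqrt3$. It also yields a one-pass algorithm that attains the factor 16 while holding $m+2$ directions. The original solution-based weights admit no constant-factor guarantee.

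## 1. Introduction

When a sequence of symmetric-positive-definite (SPD) systems is solved by the conjugate-gradient (CG) method, the search directions of one solve can accelerate the following ones. Limited memory forces these directions to be truncated to a small *augmenting subspace*. This work asks how good that subspace can be when the truncation is performed by proper orthogonal decomposition (POD).

The usual truncation approximates eigenvectors, either by harmonic Ritz vectors [15] or by an eigensolver that runs alongside CG [17]; see [16] for a survey. Bounds for such subspaces typically assume that they are close to invariant [5, 10]. Cheaper schemes start from unprocessed CG vectors: the leading directions [6], a sample of the directions [8, 14], or a sample of the iterates [9]. We know of no general bound showing that such a sample deflates nearly as well as eigenvectors.

Carlberg, Forstall, and Tuminaro [2] proposed a weighted POD of the directions, with weights derived from solutions; see [11] for recent related work. They proved that their ideal weights minimize an upper bound on the error of the projected solution. They also noted that the Gram matrix of the snapshots is diagonal when the system matrix is invariant. In that case POD can only *select* directions, whatever the weights. For general matrices, column selection in the spectral norm loses a factor that grows with the number of columns [1]. We show that for the directions of a CG solve the loss is an absolute constant.

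All results assume exact arithmetic, the energy metric, and snapshots generated with one matrix. Except for one iteration count in Theorem 7, they concern the smallest deflated eigenvalue. For snapshots from one solve, stopped at any tolerance, the contributions are as follows.

- *Prescribed dimension.* The worst-case ratio between the best $y$-dimensional POD subspace and the best $m$-dimensional truncation is exactly $0$ for $y<m$, exactly $1/2$ for $m\le y<2m$, and exactly $1$ for $y\ge2m$ (Theorem 2).
- *Repeated truncation.* Selecting again from an arbitrary selection that contains the final direction has the sharp constant $1/4$ (Theorem 4).
- *Ordered bases.* With one extra vector, a single set of weights attains the ratio $1/16$ for all $m$ at once. No weights can guarantee more than $1/(1+\sqrt3)$ (Theorem 5).
- *Limited memory.* The ratio $1/16$ is attainable during the solve, holding $m+2$ directions and using no prior spectral information (Theorem 6).
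- *Solution-based weights.* The weights of [2] have worst-case ratio zero. On an explicit family, they need at least $y$ times as many iterations as the best selection of $y$ directions (Theorem 7).

The guarantees of Theorems 4 and 5 extend to several solves, with one extra vector per solve.

The constants $1$ and $1/2$ come from test vectors with disjoint supports. This argument is classical in oscillation theory [7] and for Markov chains on trees [13], and the optimal spline spaces of [12] are a continuous relative. Geometrically decreasing thresholds are borrowed from incremental and hierarchical clustering [3, 4]. The main new tool is Lemma 3(iii), which handles overlapping supports by doubling the phase of a complex test vector.

Section 2 formulates the problem, Section 3 gives the bounds on the weights, Section 4 presents the one-pass algorithm, Section 5 examines the weights of [2], and Section 6 concludes. Proofs are in Appendix A. We write $\|x\|_A^2=x^TAx$, denote coordinate vectors by $e_i$, and use calligraphic letters for subspaces.

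## 2. Problem formulation

We consider systems $Ax_j=b_j$, where $A\in\mathbb R^{n\times n}$ is SPD with eigenvalues $\lambda_1\le\dots\le\lambda_n$. A fixed SPD preconditioner $M$ is covered by replacing $A$ with $M^{-1/2}AM^{-1/2}$.

### 2.1. Augmented conjugate-gradient method

Let $\mathcal Y$ be an augmenting subspace, and let $Q$ be the $A$-orthogonal projector onto its $A$-orthogonal complement. Augmented CG starts from the Galerkin solution over $\mathcal Y$, with residual $r^{(0)}$. It sets $p^{(0)}=Qr^{(0)}$ and iterates
$$
r^{(k+1)}=r^{(k)}-\alpha_kAp^{(k)},\qquad p^{(k+1)}=Qr^{(k+1)}+\beta_{k+1}p^{(k)},\tag{1}
$$
where $\alpha_k=\|r^{(k)}\|^2/\|p^{(k)}\|_A^2$ and $\beta_{k+1}=\|r^{(k+1)}\|^2/\|r^{(k)}\|^2$.

The *deflated operator* $A_{\mathcal Y}$ is the restriction of $QA$ to the range of $Q$. It is self-adjoint in the $A$-inner product. Define
$$
\mu(\mathcal Y):=\lambda_{\min}(A_{\mathcal Y}),\qquad \mu(\mathbb R^n):=\infty .
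$$
Enlarging $\mathcal Y$ cannot decrease $\mu(\mathcal Y)$.

The directions are $A$-orthogonal to each other and to $\mathcal Y$. The error after $k$ steps minimizes $\|\pi(A_{\mathcal Y})e^{(0)}\|_A$ over polynomials of degree at most $k$ with $\pi(0)=1$, where $e^{(0)}$ is the initial error [15]. Hence, for every right-hand side,
$$
\left\lceil \tfrac12\sqrt{\lambda_n/\mu(\mathcal Y)}\,\ln(2/\epsilon)\right\rceil\tag{2}
$$
iterations reduce the energy norm of the error by the factor $\epsilon$. Losing a factor 2, 4, or 16 in $\mu$ thus costs a factor $\sqrt2$, 2, or 4 in this bound, up to rounding.

### 2.2. Snapshots and benchmark

Consider $s$ consecutive solves, each augmented with all directions of its predecessors and stopped at an arbitrary tolerance. Let $Z=[q_1\ \cdots\ q_z]$ contain their directions in order, scaled so that $Z^TAZ=I$, and let $\mathcal Z$ be its range. We call the last direction of each solve *final* and the other $N=z-s$ directions *interior*.

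For $0\le m<n$, Cauchy interlacing shows that every $m$-dimensional subspace $\mathcal Y\subseteq\mathcal Z$ satisfies
$$
\mu(\mathcal Y)\le\mu_m^\star:=\min\{\lambda_{m+1},\,\mu(\mathcal Z)\}.\tag{3}
$$
The first entry is the value obtained from $m$ exact eigenvectors. The second is the value obtained without truncation.

### 2.3. POD as selection

Given weights $\gamma\in\mathbb R^z$, the POD subspace $\mathcal U_y(\gamma)$ in the energy metric minimizes
$$
\sum_{i=1}^z\gamma_i^2\min_{u\in\mathcal U}\|q_i-u\|_A^2
$$
over $y$-dimensional subspaces $\mathcal U$. We put $\mathcal U_y(\gamma)=\mathcal Z$ for $y\ge z$. Throughout, the $|\gamma_i|$ are required to be distinct, because a tie at the cutoff leaves the minimizer undetermined.

Number the interior directions $1,\dots,N$ in order. Let $T$ be the corresponding principal submatrix of $Z^TA^2Z$, with eigenvalues $\vartheta_1\le\dots\le\vartheta_N$. For $S\subseteq\{1,\dots,N\}$, we use the following notation:

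- $\mathcal Y(S)$ is the span of the directions in $S$ and the $s$ final directions.
- $T_{-S}$ is $T$ with the rows and columns in $S$ deleted.
- $\nu(S)=\lambda_{\min}(T_{-S})$, taken to be $\infty$ if nothing remains.

**Lemma 1.**

(a) *The subspace $\mathcal U_y(\gamma)$ is spanned by the $y$ directions with the largest $|\gamma_i|$.*

(b) *The matrix $T$ is SPD and tridiagonal, and $\vartheta_i\ge\lambda_i$. Entries linking different solves vanish. Within a solve, the diagonal entry of $p^{(k)}$ and the entry linking it to $p^{(k+1)}$ are*
$$
\frac{1+\beta_{k+1}}{\alpha_k}\qquad\text{and}\qquad-\sqrt{\frac{\beta_{k+1}}{\alpha_k\alpha_{k+1}}}.\tag{4}
$$

(c) *The operator $A_{\mathcal Y(S)}$ is the direct sum of $T_{-S}$ and $A_{\mathcal Z}$. In particular, $\mu(\mathcal Y(S))=\min\{\nu(S),\mu(\mathcal Z)\}$.*

Choosing weights therefore amounts to ordering the directions. Below, *computable* means computable from the scalars $\alpha_k$ and $\beta_k$ alone.

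## 3. Optimal POD weights

### 3.1. A prescribed dimension

We first show that the benchmark (3) is exact for one solve, and determine how closely POD can approach it.

**Theorem 2.** *Let $s=1$, $1\le m\le z$, and $m<n$.*

(a) *The supremum of $\mu$ over the $m$-dimensional subspaces of $\mathcal Z$ equals $\mu_m^\star$.*

(b) *There are weights with $\mu(\mathcal U_m(\gamma))\ge\min\{\lambda_{m+1}/2,\ \mu(\mathcal Z)\}$.*

(c) *For fixed $m$ and $y$, with the infimum taken over all such matrices and solves,*
$$
\inf\ \max_\gamma\ \frac{\mu(\mathcal U_y(\gamma))}{\mu_m^\star}=
\begin{cases}0,&y<m,\\ 1/2,&m\le y<2m,\\ 1,&y\ge 2m.\end{cases}
$$

No spectral gap is assumed, and no Ritz vector is required to have converged.

### 3.2. Computable weights and repeated truncation

The selection in Theorem 2(b) depends on the part of $A$ that CG has not explored. Keeping the final directions removes this dependence.

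For integers $0\le a<t\le N+1$, let $\omega(a,t)$ be the smallest eigenvalue of the principal submatrix of $T$ on the indices strictly between $a$ and $t$. It is $\infty$ if there are no such indices. All our selections use the following routine, whose test can be performed with a Sturm sequence.

**Algorithm 1:** $\mathtt{thin}(S,\tau)$

1. Set $R\leftarrow\emptyset$ and $a\leftarrow0$.
2. For each $i\in S$ in increasing order:
   - let $t$ be the successor of $i$ in $S\cup\{N+1\}$;
   - if $\omega(a,t)<\tau$, add $i$ to $R$ and set $a\leftarrow i$.
3. Return $R$.

The next lemma shows that the routine keeps many directions only when there are many small eigenvalues.

**Lemma 3.** *Let $\nu(S)\ge\tau>0$, $R=\mathtt{thin}(S,\tau)$, and $d=|R|$. Then $\nu(R)\ge\tau$. If $d\ge1$, then*

(i) $\vartheta_{\lceil d/2\rceil}<\tau$;

(ii) $\vartheta_d<2\tau$, *provided that $S$ consists of consecutive indices;*

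(iii) $\vartheta_d<4\tau$, *provided that $\nu(S)\ge4\tau$.*

Part (iii) allows us to truncate after most directions have already been discarded.

**Theorem 4.** *Let $s\ge1$ and $0\le m<n$.*

(a) *There is a computable set $R$ with $|R|\le m$ and*
$$
\mu(\mathcal Y(R))\ge\min\{\lambda_{m+1}/2,\ \mu(\mathcal Z)\}.
$$

(b) *Every set $S$ has a computable subset $R$ with $|R|\le m$ and*
$$
\mu(\mathcal Y(R))\ge\tfrac14\min\{\lambda_{m+1},\ \mu(\mathcal Y(S))\}.
$$

(c) *No constant larger than $1/4$ is valid in* (b) *for all $m$. This remains true if $s=1$ and any $m+1$ of the directions spanning $\mathcal Y(S)$ may be chosen.*

(d) *For every $s\ge2$, there is an instance with $\mu_1^\star=1$ in which $\mu(\mathcal U_y(\gamma))\le(y+1)/s$ for all weights and all $y<s$.*

The subspaces in (a) and (b) have dimension at most $m+s$. By (d), any constant-factor guarantee needs a number of extra vectors proportional to $s$.

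### 3.3. One set of weights for every dimension

The three-stage algorithm of [2] uses two leading segments of one POD basis, so it benefits from an ordering in which every leading segment is good. Such an ordering exists, although its constant is necessarily worse than $1/2$.

**Theorem 5.**

(a) *There are computable weights $\gamma$ and $\gamma'$ such that, for all $0\le m<n$ simultaneously,*
$$
\mu(\mathcal U_{m+s}(\gamma))\ge\min\{\lambda_{m+1}/16,\ \mu(\mathcal Z)\},\qquad
\mu(\mathcal U_{2m+s}(\gamma'))\ge\mu_m^\star .
$$

(b) *For every $c>1/(1+\sqrt3)$, there is an instance with $s=1$ and $n=9$ in which no weights satisfy $\mu(\mathcal U_{m+1}(\gamma))\ge c\,\mu_m^\star$ for both $m=3$ and $m=6$.*

*Remark 1 (inexact solves).* An inexact solve may miss a small eigenvalue, in which case $\mu(\mathcal Z)$ is small. The proofs bound $\nu$ itself, so Lemma 1(c) still gives information. For example, in Theorem 4(a) the truncated and untruncated operators have exactly the same eigenvalues below $\lambda_{m+1}/2$.

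*Remark 2 (varying matrices).* Kahl and Rittich [10, Theorem 3.4] show that
$$
\mu(\mathcal Y)^{-1}=\max_{x\ne0}\ \operatorname{dist}_2(x,\mathcal Y)^2/\|x\|_A^2 .
$$
If the subspace is reused for a matrix $A'\succeq cA$ with $c>0$, our guarantees for $\mu$ therefore persist after multiplication by $c$. We do not treat snapshots that come from several different matrices.

## 4. One-pass algorithm

The selections above are made after all directions have been stored. For one solve, Lemma 3(iii) lets us discard directions as the iteration proceeds. After $k$ steps, $q_k$ is the final direction and $T$ has order $k-1$.

**Algorithm 2:** $\mathtt{one\_pass}(m)$

1. Keep all directions during the first $m+1$ steps, and then set $S\leftarrow\{1,\dots,m\}$.
2. After each step $k\ge m+2$:
   - if $k=m+2$, set $\tau\leftarrow\operatorname{trace}T$;
   - set $S\leftarrow\mathtt{thin}(S\cup\{k-1\},\tau)$;
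   - while $|S|>m$, set $\tau\leftarrow\tau/4$ and then $S\leftarrow\mathtt{thin}(S,\tau)$;
   - discard all directions except $q_k$ and those in $S$.

**Theorem 6.** *Let $s=1$ and $0\le m<n$. Algorithm 2 holds at most $m+2$ directions and needs no additional matrix–vector products or inner products of length $n$. Whenever the solve stops, the retained directions span a subspace $\mathcal Y$ of dimension at most $m+1$ with*
$$
\mu(\mathcal Y)\ge\min\{\lambda_{m+1}/16,\ \mu(\mathcal Z)\},
$$
*where $\mathcal Z$ is the span of all directions generated.*

## 5. Comparison with solution-based weights

Consider a constant sequence $b_j=b$ with zero initial guesses. We truncate after every solve and augment with the whole retained subspace. This case favors the computable weights of [2], because its previous and radial-basis-function weights both equal its ideal weights $\gamma^{\rm sol}=Z^Tb$.

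**Theorem 7.** *Let $y\ge1$.*

(a) *The infimum of $\mu(\mathcal U_y(\gamma^{\rm sol}))/\mu_1^\star$ over instances with $s=1$ is zero.*

(b) *Let $L\ge2$ be an integer, $n=yL$, and $\xi=1-1/n$. Let $A$ be tridiagonal with diagonal $(1,1+\xi,\dots,1+\xi)$ and off-diagonal entries $-\sqrt\xi$. Take $b=e_1$ and residual tolerance $1/2$. With $y$ POD vectors and weights $\gamma^{\rm sol}$, every solve after the first takes exactly $y(L-1)$ iterations. With weights that select $q_L,q_{2L},\dots,q_{yL}$ from the first solve, augmented CG solves every right-hand side exactly in at most $L-1$ iterations.*

Part (a) measures these weights by a criterion for which they were not designed. Part (b) shows a loss in their intended setting as well: a predictable solution and a loose tolerance. The two kinds of selection can be combined, since adding solution-based vectors never lowers $\mu$.

## 6. Conclusions

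For an invariant matrix and the energy metric, weighted POD selects search directions. With suitable weights and snapshots from one solve, this restriction costs at most a factor 2 in the smallest deflated eigenvalue, and a second truncation has the constant 4. Both constants are sharp. A nested ordering and a one-pass selection each lose at most a factor 16 when given one extra vector.

We have not determined the optimal factor for a nested ordering, which lies between $1+\sqrt3$ and 16. The output-oriented metric of [2] and finite-precision effects are not covered.

## Appendix A. Proofs

### Proof of Lemma 1

In the $A$-orthonormal basis $q_1,\dots,q_z$, the weighted snapshot matrix is $\operatorname{diag}(\gamma)$. Its dominant singular vectors are coordinate vectors, which proves (a).

Eliminating the residuals from (1) gives, with $\beta_0=0$,
$$
\alpha_kQAp^{(k)}=-\beta_kp^{(k-1)}+(1+\beta_{k+1})p^{(k)}-p^{(k+1)} .
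$$
Taking $A$-inner products with the directions of the same solve gives tridiagonality and (4). The formula for the diagonal of $Z^TA^2Z$ holds for final directions too.

If $p^{(k)}$ is interior, the identity places $Ap^{(k)}$ in the span of the directions of this and earlier solves. Hence $Ap^{(k)}$ is $A$-orthogonal to the directions of later solves and to the $A$-orthogonal complement of $\mathcal Z$. Since $A$ is self-adjoint in the $A$-inner product, interior directions of different solves are uncoupled, and (c) follows. Finally, $T$ is a compression of $A$, so interlacing gives $\vartheta_i\ge\lambda_i>0$. ∎

### Proof of Lemma 3

When $i$ is examined, $\omega(a,i)\ge\tau$. This holds initially because $\nu(S)\ge\tau$. It persists by the test if $i$ is discarded, and because $\omega(i,t)\ge\nu(S)$ if $i$ is kept. The same argument covers the last interval, which ends at $N+1$. Thus $\nu(R)\ge\tau$.

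Write $R=\{i_1<\dots<i_d\}$ and $i_0=0$. Let $t_a$ be the successor of $i_a$ in $S\cup\{N+1\}$, so that $t_a\le i_{a+1}$ for $a<d$. Put
$$
I_a=\{j:\ i_{a-1}<j<t_a\},\qquad E(x)=x^*Tx .
$$
Since $i_a$ was kept, there is a real unit vector $f_a$ supported in $I_a$ with $E(f_a)<\tau$. If $b\ge a+2$, the index $i_{a+1}$ separates $I_a$ from $I_b$. Therefore
$$
f_a^Tf_b=f_a^TTf_b=0\qquad\text{for }|a-b|\ge2.\tag{5}
$$

*Part (i).* By (5), the Rayleigh quotient is below $\tau$ on the span of $f_1,f_3,\dots$. The min–max principle gives the claim.

*Part (ii).* Here $t_a=i_a+1$ for $a<d$, so the $I_a$ are disjoint. For $c\ne0$, set $x=\sum c_af_a$ and $x'=\sum(-1)^ac_af_a$. By (5),
$$
E(x)\le E(x)+E(x')=2\sum_a c_a^2E(f_a)<2\tau\|x\|^2 .
$$
The min–max principle again applies.

*Part (iii).* The off-diagonal entries of $T$ are nonpositive, so replacing $f_a$ by its entrywise modulus lets us assume $f_a\ge0$. Choose $\tau'<\tau$ with $E(f_a)<\tau'$ for all $a$, and define
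$$
D(x)=E(x)-4\tau'\|x\|^2,\qquad O=\bigcup_{a<d}(I_a\cap I_{a+1}).
$$
The overlap $I_a\cap I_{a+1}=\{j:i_a<j<t_a\}$ contains no index of $S$. Because $\nu(S)>4\tau'$, the form $D$ is positive definite on vectors supported in $O$. We construct a $d$-dimensional subspace on which $D$ is negative definite.

**Step 1: doubling the phase.** For a complex vector with entries $w_j=\varrho_je^{\mathrm i\psi_j}$, where $\varrho_j\ge0$, we have
$$
E(w)=E(\varrho)+2\sum_j|T_{j,j+1}|\,\varrho_j\varrho_{j+1}\bigl(1-\cos(\psi_j-\psi_{j+1})\bigr).
$$
Let $\tilde w_j=\varrho_je^{2\mathrm i\psi_j}$. Since $E(\varrho)\ge0$ and $1-\cos2\phi\le4(1-\cos\phi)$,
$$
E(\tilde w)\le4E(w),\qquad\|\tilde w\|=\|w\|.\tag{6}
$$

Fix $c\in\mathbb R^d\setminus\{0\}$ and take
$$
w=\sum_{a\text{ odd}}|c_a|f_a+\mathrm i\sum_{a\text{ even}}|c_a|f_a .
$$
By (5), $E(w)<\tau'\|w\|^2$. Write $\tilde w=u+\mathrm iv$ with $u$ and $v$ real. Then (6) gives $D(u)+D(v)<0$.

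Outside $O$, every entry of $w$ is real or purely imaginary. Hence $v$ is supported in $O$, so $D(v)\ge0$ and $D(u)<0$. Moreover, on $C_a:=I_a\setminus O$ we have
$$
u=(-1)^{a+1}|c_a|f_a .
$$

**Step 2: restoring the signs.** Choose $\sigma_a\in\{\pm1\}$ with $c_a=\sigma_a|c_a|$. Define $g=\sigma_a|u|$ on $C_a$ and $g=0$ outside $\bigcup_aI_a$. On each closed interval $i_a\le j\le t_a$ with $a<d$, put
$$
g_j=\begin{cases}\sigma_a|u_j|,&\sigma_{a+1}=\sigma_a,\\ (-1)^{a+1}\sigma_au_j,&\sigma_{a+1}=-\sigma_a.\end{cases}
$$
These definitions agree at the endpoints $i_a\in C_a$ and $t_a\in C_{a+1}$.

We have $|g_j|=|u_j|$ for every $j$. Any two neighboring indices in $\bigcup_aI_a$ lie in a common $C_a$ or in a common closed interval. On each of these sets, $g$ equals $\pm u$ or $\pm|u|$ with a fixed sign. Consequently $g_jg_{j+1}\ge u_ju_{j+1}$ for every $j$. Since $T_{j,j+1}\le0$,
$$
D(g)\le D(u)<0,\qquad\text{and}\qquad g=\sum_ac_af_a\ \text{ outside }O .
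$$

**Step 3: passing to a subspace.** Let $G(c)$ minimize $D$ among the real vectors that agree with $\sum_ac_af_a$ outside $O$. Because $D$ is positive definite on vectors supported in $O$, the minimizer exists, is unique, and depends linearly on $c$. By Step 2, $D(G(c))<0$ for every $c\ne0$. Thus $G$ is injective and $D$ is negative definite on its $d$-dimensional range. It follows that $\vartheta_d<4\tau'<4\tau$. ∎

### Realizing a tridiagonal matrix

The examples use the following construction. Let $H$ be an SPD tridiagonal matrix of order $n$ with negative off-diagonal entries. Take $A=H$, $b=A^{-1/2}e_1$, a zero initial guess, and a sufficiently small tolerance.

The $i$th Krylov subspace is $A^{-1/2}\operatorname{span}\{e_1,\dots,e_i\}$. Hence CG takes $n$ steps and $q_i=\pm A^{-1/2}e_i$. It follows that $\mathcal Z=\mathbb R^n$ and $\mu_m^\star=\lambda_{m+1}(H)$. The value of $\mu$ for a selection of directions is the smallest eigenvalue that remains after deleting the selected rows and columns of $H$. We say that this instance *realizes* $H$.

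### Proof of Theorem 2

Let $\hat H$ represent $A$ in an $A$-orthonormal basis consisting of a basis of the $A$-orthogonal complement of $\mathcal Z$, followed by $q_z,\dots,q_1$. By the proof of Lemma 1, $\hat H$ is block tridiagonal. Its first diagonal block is $A_{\mathcal Z}$, which may be empty, and its other diagonal blocks are scalars. Its eigenvalues are the $\lambda_i$.

(a) Take $\tau<\mu_m^\star$ that is not an eigenvalue of any leading principal submatrix of $\hat H$. The first block of $\hat H-\tau I$ is positive definite. Block Gaussian elimination therefore writes $x^T(\hat H-\tau I)x$ as a nonnegative term plus
$$
\sum_{i=1}^z d_i(x_i+l_ix_{i-1})^2 .
$$
Here $x_i$ is the coordinate along $q_i$, and we set $x_0=0$ and $q_0=0$. By Sylvester's law of inertia, at most $m$ pivots $d_i$ are negative.

Let $\mathcal Y\subseteq\mathcal Z$ be an $m$-dimensional subspace containing $q_i+l_iq_{i-1}$ for each negative pivot. The form is nonnegative on the $A$-orthogonal complement of $\mathcal Y$, so $\mu(\mathcal Y)\ge\tau$. Now let $\tau\uparrow\mu_m^\star$ and use (3).

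(b) Run Algorithm 1 on $\hat H$, counting the first block as one index and letting $S$ consist of the indices of $q_z,\dots,q_1$. Then $\nu(S)=\mu(\mathcal Z)$. The proofs of the first assertion of Lemma 3 and of parts (i) and (ii) apply unchanged to block-tridiagonal matrices. For $\tau=\min\{\lambda_{m+1}/2,\mu(\mathcal Z)\}$, part (ii) gives $|R|\le m$. Assign the largest weights to the directions in $R$.

(c) Running the same procedure with $\tau=\mu_m^\star$ gives $|R|\le2m$ by part (i). Together with (b), this proves that the infimum is at least the stated value.

For the converse, take $m$ diagonal blocks
$$
\begin{pmatrix}1&-(1-\delta)\\-(1-\delta)&1\end{pmatrix}
$$
and link neighboring blocks by off-diagonal entries $-\delta/2$, with $\delta>0$ small. The links form a matrix of norm at most $\delta/2$. The result $H$ is thus SPD, with $\lambda_m\le3\delta/2$ and $\lambda_{m+1}\ge2-3\delta/2$.

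Realize $H$. If $y<m$, interlacing gives $\mu\le3\delta/2$. If $y<2m$, some diagonal entry remains, so $\mu\le1$. Letting $\delta\to0$ settles the first two cases. For $y\ge2m$, realize a matrix of order greater than $y$ that is arbitrarily close to the identity. ∎

### Proof of Theorem 4

(a), (b) If $m\ge N$, keep all available directions. Otherwise, use
$$
R=\mathtt{thin}\bigl(\{1,\dots,N\},\tfrac12\vartheta_{m+1}\bigr)
\quad\text{and}\quad
R=\mathtt{thin}\bigl(S,\tfrac14\min\{\vartheta_{m+1},\nu(S)\}\bigr),
$$
respectively. Parts (ii) and (iii) of Lemma 3 give $|R|\le m$. In both cases $\nu(R)$ is at least the threshold, and Lemma 1 gives the bounds on $\mu$.

(c) Realize $\operatorname{tridiag}(-1,2,-1)$ of order $n=(m+3)L$, and let $\mathcal Y(S)$ be spanned by $q_L,q_{2L},\dots,q_n$. Then
$$
\mu(\mathcal Y(S))=4\sin^2\frac{\pi}{2L}\ \ge\ \lambda_{m+1}=4\sin^2\frac{(m+1)\pi}{2(n+1)} .
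$$
Any $m+1$ of these $m+3$ directions omit one with index below $n$. They therefore leave $2L-1$ consecutive indices unselected, so $\mu\le4\sin^2(\pi/(4L))$. As $L\to\infty$, the ratio of this bound to $\lambda_{m+1}$ tends to $(m+3)^2/(4(m+1)^2)$. This tends to $1/4$ as $m\to\infty$.

(d) We adapt the identity-plus-rank-one example of column selection [1]. Let $n=s$ and
$$
A=I-\frac{s-1}{s^2}\mathbf 1\mathbf 1^T,\qquad q_j=A^{-1/2}e_j .
$$
Let $b_j$ be the component of $q_j$ that is Euclidean-orthogonal to $q_1,\dots,q_{j-1}$, and use a zero initial guess. Solve $j$ then has $r^{(0)}=b_j$ and $p^{(0)}=q_j$. Moreover,
$$
\alpha_0=\|b_j\|^2\le(A^{-1})_{jj}=2-1/s .
$$
The diagonal formula in (4) gives $1+\beta_1=\alpha_0A_{jj}<2$. The residual thus decreases in the first step, and a suitable tolerance stops the solve there.

The snapshots are therefore $q_1,\dots,q_s$, with $Z^TA^2Z=A$ and $\mu_1^\star=\lambda_2=1$. Selecting any $y<s$ of them gives
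$$
\mu=1-\frac{(s-1)(s-y)}{s^2}\le\frac{y+1}{s}.\qquad∎
$$

### Proof of Theorem 5

(a) For $m\ge N$ both POD subspaces equal $\mathcal Z$, so only $m<N$ needs attention. Put $\tau_l=4^{-l}\vartheta_N$ and
$$
S_0=\{1,\dots,N\},\qquad S_l=\mathtt{thin}(S_{l-1},\tau_l)\quad(l\ge1).
$$
By induction, $\nu(S_l)\ge\tau_l$. By Lemma 3(iii), $|S_l|$ is at most the number of $\vartheta_i$ below $\tau_{l-1}$. The sets are thus nested and eventually empty. Give the final directions the largest weights, and order the interior directions so that each $S_l$ is a leading segment.

Given $m$, take the smallest $l\ge1$ with $\tau_{l-1}\le\vartheta_{m+1}$. Then $|S_l|\le m$, so $\mathcal U_{m+s}(\gamma)\supseteq\mathcal Y(S_l)$. If $l=1$, then $\tau_l\ge\vartheta_{m+1}/4$. Otherwise $\tau_l=\tau_{l-2}/16>\vartheta_{m+1}/16$. Lemma 1 now gives the first bound.

For $\gamma'$, thin $S_0$ successively with the thresholds $\vartheta_N,\dots,\vartheta_1$, and order the directions in the same way. By Lemma 3(i), the set obtained at threshold $\vartheta_{m+1}$ has at most $2m$ elements. Its value of $\nu$ is at least $\vartheta_{m+1}\ge\lambda_{m+1}$.

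(b) Let $a=(\sqrt3/2)^{1/2}$ and
$$
F=\begin{pmatrix}1&-a&0\\-a&\sqrt3&-a\\0&-a&1\end{pmatrix}.
$$
The eigenvalues of $F$ are $0$, $1$, and $1+\sqrt3$. Both contiguous $2\times2$ principal submatrices have smallest eigenvalue $1/(1+\sqrt3)$. Link three copies of $F+\delta I$ by entries $-\delta/2$, and realize the resulting SPD matrix. As $\delta\to0$, we have $\lambda_4\to1$ and $\lambda_7\to1+\sqrt3$.

Suppose that both inequalities hold, with $\delta$ small. Since $c\lambda_7>1+\delta$, the first seven POD vectors include all six outer indices of the three blocks. They therefore include at most one middle index, and the same is true of the first four POD vectors.

Since $c\lambda_4>\delta+1/(1+\sqrt3)$, the first four POD vectors must include, from each block, either its middle index or both outer indices. This requires at least $1+2+2=5$ vectors, a contradiction. ∎

### Proof of Theorem 6

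The storage and cost statements follow from the algorithm and (4). Nothing is discarded before step $m+2$. Appending the same index to $T$ and to $S$ leaves $\nu(S)$ unchanged, so Lemma 3 shows that $\nu(S)\ge\tau$ throughout. Initially $\tau=\operatorname{trace}T\ge\vartheta_{m+1}\ge\lambda_{m+1}$. By Lemma 1(c), it suffices to show that $\tau$ is divided only when $4\tau>\lambda_{m+1}$.

Fix a value taken by $\tau$. Let $S^\circ$ be the input of the first call of $\mathtt{thin}$ with this value, and let $N^\circ$ be the order of $T$ at that time. Then $\nu(S^\circ)\ge4\tau$; for the initial value, $\nu(S^\circ)=\infty$. For $N\ge N^\circ$, put
$$
S^{(N)}=S^\circ\cup\{N^\circ+1,\dots,N\},
$$
so that $\nu(S^{(N)})\ge4\tau$ as well.

We claim that, while $\tau$ keeps this value, the thinned set at order $N$ equals $R_N:=\mathtt{thin}(S^{(N)},\tau)$. This holds for $N=N^\circ$. At order $N+1$, compare two calls:

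- Thinning $S^{(N+1)}$ repeats all earlier tests and then tests $N+1$.
- Thinning $R_N\cup\{N+1\}$ keeps every element of $R_N$, because its successor can only have moved to the right, which cannot increase $\omega$. It then performs the same test on $N+1$.

The two results agree, which proves the claim by induction.

A division occurs only if $|R_N|\ge m+1$. Lemma 3(iii), applied to $S^{(N)}$, then gives $\lambda_{m+1}\le\vartheta_{m+1}<4\tau$. This also shows that the while loop terminates. ∎

### Proof of Theorem 7

(a) Fix $0<\delta<1$. Realize the tridiagonal matrix $H$ of order $y+1$ with diagonal $(1,\dots,1,\delta)$ and off-diagonal entries $-\eta$, for small $\eta>0$. Then $|\gamma_i^{\rm sol}|=(H^{-1})_{i1}$. By Cramer's rule, this is asymptotic to a positive multiple of $\eta^{i-1}$ as $\eta\to0$. For small $\eta$, POD therefore keeps the first $y$ directions, and $\mu=\delta$. Meanwhile $\mu_1^\star=\lambda_2\to1$. Since $\delta$ is arbitrary, the infimum is zero.

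(b) The matrix is SPD because $A=CC^T$, where $C$ is unit lower bidiagonal with subdiagonal entries $-\sqrt\xi$. For the first solve, induction in (1) gives
$$
\alpha_k=1,\qquad r^{(k)}=\xi^{k/2}e_{k+1}\quad(0\le k<n),\qquad r^{(n)}=0 .
$$
Since $\xi^{n-1}>1/e>1/4$, this solve takes $n$ steps.

The weights $\gamma_i^{\rm sol}=\xi^{(i-1)/2}$ decrease strictly, so POD keeps $q_1,\dots,q_y$. The Galerkin solution over their span is the $y$th CG iterate, and augmented CG regenerates $q_{y+1},\dots,q_n$. The second solve thus takes $n-y=y(L-1)$ steps. It leaves the same snapshots and weights, so every later solve does the same.

Now select $q_L,q_{2L},\dots,q_{yL}$, which include the final direction. By Lemma 1, the deflated operator consists of $y$ identical blocks of order $L-1$, each with diagonal entries $1+\xi$ and off-diagonal entries $-\sqrt\xi$. It has at most $L-1$ distinct eigenvalues. Augmented CG therefore terminates within $L-1$ steps for every right-hand side. ∎
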